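# Dynamical Synapses and the Avalanche Exponent 2 in Weakly Driven Neural Networks

Claude

*Autonomous unpublished manuscript*

**The sizes $k$ of neuronal avalanches in cortical tissue follow the law $k^{-3/2}$ of a critical branching process [1]. Levina, Herrmann and Geisel [2] proposed that depressing synapses produce this law without tuning. Their mean-field argument predicts that $N$ integrate-and-fire neurons with external inputs of size $N^{-w}$ become critical as $N\to\infty$, for every $w>0$ and every maximal synaptic strength $\alpha\ge1$. Simulations later suggested that the law holds only at one tuned value of $\alpha$ [3]. Here we analyse the spiking network itself and disprove the mean-field prediction for $w=1$. We assume $\alpha>1$, uniformly distributed initial potentials, and an explicit lower bound on the drive, which the published parameters satisfy for all $\alpha\ge1.01$. Every large-$N$ limit of the long-time avalanche distribution then decays as $k^{-2}$, and a positive fraction of avalanches involves all neurons. For synapses that are completely depleted by a spike we find the limit in closed form. In that case we also obtain the exponent 2 for every $1/3<w<1$, starting from equal subcritical synapses and for times up to a small power of $N$.**

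With fixed synapses, the fully connected network of non-leaky integrate-and-fire neurons is exactly solvable, and the exponent 3/2 requires a coupling tuned to 1 [4, 5]. Ref. [2] replaces the depressing synapses by their mean strength, finds that this mean tends to 1, and infers criticality from the static solution.

Bonachela, de Franciscis, Torres and Muñoz [3] disputed this inference. In simulations with inputs $7.5/N$ and $N^{-0.6467}$ they saw the coupling hover about its critical value, a behaviour called self-organized quasi-criticality [6]. They described the avalanche law as a superposition of static laws and reported a critical point with exponent 3/2 near $\alpha=1.4$. Recurrent system-wide events occur in related networks [7, 8]. It is also known that averaging over a control parameter near a critical point can steepen a power law [9–11]. These works supply the physical picture used below, but they do not derive the avalanche law of this network. The rigorous mean-field theory of Ref. [12] concerns neurons that fire at random rates.

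Consider potentials $h_i\in[0,1)$ and synaptic strengths $W_i\in[0,\alpha]$, $i=1,\dots,N$. In the notation of Ref. [2], $W_j=uJ_{ij}$, and our unit of time is $N$ input steps. Each neuron receives inputs of size $I^{\rm ext}=\lambda/N$ at the times of its own Poisson process of rate 1. When $h_j\ge1$, neuron $j$ spikes:

$$h_j\to h_j-1,\qquad h_i\to h_i+W_j/N\ \text{ for all } i,\qquad W_j\to(1-u)W_j. \tag{1}$$

Here $0<u\le1$. Avalanches are instantaneous, and between them the synapses recover according to

$$\dot W_j=(\alpha-W_j)/\nu. \tag{2}$$

The size of an avalanche is its number of spikes. For fixed size and large $N$, this is also the number of participating neurons. Throughout, the initial potentials are independent and uniform on $[0,1)$. The initial strengths are arbitrary unless specified, and may depend on the potentials. We study

$$P_{N,T}(k)=\frac{\mathbb E\,\#\{\text{avalanches of size }k\text{ in }[0,T]\}}{\mathbb E\,\#\{\text{avalanches in }[0,T]\}}.$$

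A branching process with Poisson offspring of mean $y$ has total size $k$ with probability [13]

$$b_y(k)=\frac{(ky)^{k-1}e^{-ky}}{k!}.$$

It is infinite with probability $\pi(y)$, the largest root of $\pi=1-e^{-y\pi}$. The critical law is $b_1(k)\asymp k^{-3/2}$. For $0\le y<\alpha$ put

$$Q(y)=\exp\Big(-\lambda\nu\int_0^y\frac{\pi(s)}{\alpha-s}\,ds\Big).$$

**Theorem 1.** *Fix $\alpha>1$, $0<u\le1$ and $\lambda,\nu>0$ with*

$$\lambda\nu\,\pi(\alpha)>1. \tag{3}$$

*Every sequence with $N\to\infty$ and $T\ge N$ has a subsequence along which, for all $k$,*

$$P_{N,T}(k)\to p(k)=\int_0^\alpha b_y(k)f(y)\,dy,\qquad f(y)=\rho\nu\,\frac{\mu([0,y])\,Q(y)}{\alpha-y}. \tag{4}$$

*Here $\mu$ is a probability measure on $[0,1]$, and $\rho>0$ normalizes $f$ to a probability density. Every such limit satisfies*

$$\lim_{k\to\infty}k^2p(k)=\frac{\rho\nu}{\alpha-1}\Big(1-\frac{\mu(\{1\})}{2}\Big)>0,\qquad 1-\sum_kp(k)=\frac\rho\lambda. \tag{5}$$

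*The fraction of avalanches in which all neurons fire stays bounded away from zero.*

There is no upper bound on $T$, so the theorem covers long-time averages taken before $N\to\infty$. The parameters of Fig. 1 of Ref. [2] give $\lambda=7.5$ and $\nu=10$, and Ref. [3] kept these values while increasing $N$. For them, (3) holds whenever $\alpha\ge1.01$. The tail exponent is 2 throughout this range, including at $\alpha=1.4$.

The mean-field value of the coupling is nevertheless correct. A spike changes $\sum_ih_i$ by $W_j-1$ and an input changes it by $\lambda/N$. By Theorem 1 there are at least of order $NT$ spikes, so their mean strength is $1+O(1/N)$. The step that fails is the replacement of the strengths by this mean. Almost all spikes belong to large avalanches, which we call bursts. A burst stops among neurons whose synapses are too weak to sustain it. These neurons then recover, and their strength passes through 1 at the nonzero speed $(\alpha-1)/\nu$ before the next burst begins. In (4), $\rho$ is the rate of bursts, $\mu$ is the law of the strength where a burst stops, and $f$ is the distribution of the branching ratio over time.

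The main difficulty is that the potentials barely mix. A neuron moves by only $O(1/N)$ relative to the others between bursts, so its position cannot be treated as freshly sampled. We show instead that the random time of a burst spreads its endpoint over many inter-neuron spacings. This makes the configuration seen by the next avalanches Poissonian on average.

For complete depletion the measure $\mu$ can be identified.

**Theorem 2.** *Under the assumptions of Theorem 1, let $u=1$. Then (4) holds without passing to a subsequence, with $\mu$ the point mass at 0. As $\lambda\to\infty$, the resulting law converges to*

$$p_*(k)=\frac1{\log\frac{\alpha}{\alpha-1}}\int_0^1\frac{b_y(k)}{\alpha-y}\,dy\ \sim\ \frac{k^{-2}}{2(\alpha-1)\log\frac\alpha{\alpha-1}}. \tag{6}$$

Thus, for $u=1$, criticality is not restored even when the number $\lambda\nu$ of avalanches per recovery time diverges. The same law appears for much stronger drive.

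**Theorem 3.** *Let $u=1$, $\alpha>1$, $\nu>0$ and $I^{\rm ext}=N^{-w}$ with $1/3<w<1$. Suppose all initial strengths equal a fixed number below 1. Let $N,T\to\infty$ with*

$$T\le N^\kappa,\qquad \kappa=\min(3w-1,\,1-w)/20.$$

*With probability tending to one, avalanches involving all neurons recur throughout $[0,T]$ at intervals $\nu\log\frac\alpha{\alpha-1}+o(1)$. The fraction of avalanches in $[0,T]$ of size $k$ converges in probability to $p_*(k)$.*

The value 1/3 comes from comparing two numbers of neurons. A burst starts when the strength exceeds 1 by about $\lambda^{-1/2}$, so it overshoots one full round of the network by about $N\lambda^{-1/2}$ neurons. The preceding small avalanches involve about $\lambda$ neurons, up to a logarithm. The overshoot dominates when $\lambda\ll N^{2/3}$.

The theorems are compatible with an apparent exponent 3/2 in small networks. Since $b_y(k)/b_1(k)=y^{-1}e^{-k(y-1-\log y)}$, a density $f$ concentrated within a small distance $\sigma$ of 1 imitates the critical law for $k\ll\sigma^{-2}$.

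Several questions remain open. For $w<1$ we do not determine the stationary state or treat $u<1$, and we make no claim for $w\le1/3$. For $w=1$ and $u<1$ we do not prove uniqueness of $\mu$ or find its limit as $\lambda\to\infty$. Our equations also differ slightly from the simulations of Ref. [3], which omit self-coupling and allow recovery during avalanches.

To conclude, at inputs of order $1/N$ satisfying (3), synaptic depression holds the mean coupling at its critical value but does not produce the critical avalanche law. It produces a tail with exponent 2 together with system-wide bursts.

## Methods

*Targets.* We use a threshold construction in the manner of Sellke [14]. Neuron $i$ owns targets at the positions $N(1-h_i)+jN$, $j=0,1,\dots$, and the $j$-th has weight $(1-u)^jW_i$. An input moves the targets of one neuron by $-\lambda$. A spike of strength $W$ moves all targets by $-W$. A target fires on reaching $(-\infty,0]$.

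When an input starts an avalanche, let $S(x)$ be the total weight of the targets not yet fired that lie at positions $\le x$. Successive generations iterate $S$ from 0. The total displacement, which we call the *range*, is therefore

$$z=\min\{x\ge0:S(x)\le x\},\qquad S(z)=z\le\alpha N/u. \tag{7}$$

The targets up to $z$ fire. The others move by $-z$ and keep their weights. If $z\ge N$, every neuron fires.

Up to a common shift, the positions evolve by the inputs alone. At each time, even conditionally on all inputs, they are thus a shifted copy of $N$ independent uniform points on a circle of length $N$, repeated periodically. The shift depends on the points, so our estimates must hold for all shifts simultaneously.

*The ideal cycle.* Place targets according to a Poisson process of intensity 1 on $(0,\infty)$, each belonging to a different neuron. Give them the common weight

$$y(t)=\alpha-(\alpha-m)e^{-t/\nu},\qquad m\in[0,1],$$

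and run the dynamics until the first infinite avalanche.

The pairs (initial position, input times) form a Poisson process. Targets move only to the left, so the history up to any step reveals exactly the pairs whose current position is nonpositive. Independent displacements preserve a homogeneous Poisson process. By the strong Markov property, the remaining targets are therefore again Poisson of intensity 1 on $(0,\infty)$.

Consequently avalanches start at rate $\lambda$ and are independent branching processes with Poisson offspring of mean $y(t)$. The cycle reaches a weight $y\ge m$ with probability $Q(y)$. Its mean duration and its mean number of avalanches of size $k$ are

$$D(m)=\int_m^\alpha\frac{\nu Q(y)}{\alpha-y}\,dy,\qquad A_k(m)=\lambda\int_m^\alpha b_y(k)\frac{\nu Q(y)}{\alpha-y}\,dy. \tag{8}$$

Its mean total number of avalanches is $\lambda D(m)$.

*Scales and local cycles.* Until the proof of Theorem 3, the parameters are fixed and satisfy (3). Constants $c,C>0$ depend only on them, and $N$ is large. Set

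$$\omega=\log N,\quad H=\lceil\omega^{1/4}\rceil,\quad \delta=e^{-\sqrt\omega},\quad \ell=\lceil\delta^{-3}\rceil,\quad \varepsilon=\ell^{-8}.$$

A quantity is *negligible* if it is $O(\omega^{-A})$ for every $A$. An event is *rare* if its probability is $O(N^{-A})$ for every $A$. Events that are rare in each unit time interval can be ignored in our expectations, because there are no more avalanches than inputs.

A *burst* is an avalanche of size at least $\ell$. A *cycle* runs from just after one burst up to and including the next. Define $t_*$ by $\alpha(1-e^{-t_*/\nu})=(1+\alpha)/2$, and call a cycle *long* if it lasts at least $t_*$.

For a finite set $\xi\subset(0,\ell^2]$, the *local cycle* uses only these targets, with weight $y(t)$. It stops as soon as $\ell$ targets have reached threshold in one avalanche. Call it *regular* if:

- it stops by time $H$, after at most $\omega$ avalanches, at a weight $y(t)\ge1+\delta$;
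- initially, and after each input or generation, no previously positive target lies within $\ell^{-2}$ of zero.

For Poisson $\xi$, the local cycle is regular and agrees with the ideal cycle except with negligible probability, uniformly in $m$. Indeed, the ideal duration has an exponential tail, and the number of avalanches by time $H$ is dominated by a Poisson variable of mean $\lambda H$. Since $b_y(k)\le k^{-3/2}$ and $\pi(1+\delta)\le2\delta$, a finite avalanche of size at least $\ell$, or an infinite one below weight $1+\delta$, has probability $O(H\delta)$. The second condition fails with probability $O(\omega/\ell)$, since each of at most $\omega\ell$ generations violates it with probability at most $2\ell^{-2}$ and inputs do so at rate at most $2\ell^{-2}$. Finally, a target starting beyond $\ell^2$ would need of order $\ell^2$ inputs to take part.

We use the following *scores* of a cycle: the constant 1, its duration, its number of avalanches, its number of avalanches of a given size $k<\ell$, and the indicator that it is long. For a local cycle, every score is set to zero if the cycle is irregular.

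Let $F(\xi,m)\in[0,\omega]$ be the expected local score, and let $\bar F(m)$ be its mean over Poisson $\xi$. The ideal scores have bounded second moments. By Cauchy–Schwarz, $\bar F(m)$ differs negligibly from the ideal mean.

*Good times.* Given a target $x_0$, a weight $m\le1-\delta$ and $v\ge0$, define

$$z(v)=\min\{x\ge x_0:\ x_0+v+m\,\#(x_0,x]\le x\}, \tag{9}$$

where $\#$ counts targets. Let $\xi(v)$ consist of the targets in $(z(v),z(v)+\ell^2]$, shifted by $-z(v)$. A time $t\ge2\omega^2$ is *good* if the following conditions hold.

(G1) No neuron receives more than $\omega^3$ inputs in $(t-\omega^2,t]$.

(G2) Every interval of length $x$ in the periodic configuration contains $x\pm\omega(\sqrt x+\omega)$ targets.

(G3) For every target $x_0$, every multiple $m$ of $1/N$ in $[0,1-\delta]$ and every score,

$$\Big|\ell^{-3}\int_0^{\ell^3}F(\xi(v),m)\,dv-\bar F(m)\Big|\le\delta.$$

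(G4) $\sum_i(\alpha-W_i)\ge N^\beta$.

Under (G2), at most $2\omega^2$ neurons can start an avalanche, and gaps between targets are at most $4\omega^2$. Also $z(v)-x_0\le C\ell^3/\delta=o(\ell^4)$ for $v\le2\ell^3$.

**Lemma 1.** *There is $\beta\in(0,1/2)$ with the following property. In each unit interval after time $2\omega^2$, (G4) fails with probability $O(N^{-c})$. Failure of (G1)–(G3), or the occurrence of more than $\omega^3$ avalanches, is rare.*

*Proof.* Condition (G1) is a Poisson tail bound. Up to shifts, a unit interval contains $N+1$ configurations on average, so it suffices to check (G2) and (G3) for one uniform configuration. For (G2), apply Bernstein's inequality to the intervals with integer endpoints. The resulting bound $2\omega^2$ on the avalanche rate gives the bound on their number.

For (G3), first let the targets beyond $x_0$ be Poisson. Each $z(v)$ is a stopping point, and $z(v+\ell^2)\ge z(v)+\ell^2$. Hence the configurations $\xi(v+r\ell^2)$, $0\le r<\ell$, are independent and Poisson. Apply Hoeffding's exponential moment bound to their scores, and Jensen's inequality to the average over $v\in[0,\ell^2)$. The failure probability is at most $2\exp(-2\ell\delta^2/\omega^2)$. Conditioning on the number of points in one period costs a factor $O(\sqrt N)$, and under (G2) only that period matters. There are polynomially many choices of $x_0$, $m$ and score.

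For (G4), the sum decays at relative rate at most $1/\nu$. It is therefore enough to bound the probability that it is below $e^{1/\nu}N^\beta$ at a fixed time $t$. Put $t_1=(1-2\beta)\nu\omega$. Each neuron that fired in $[t-t_1,t]$ contributes at least $u\alpha N^{2\beta-1}$, so only $O(N^{1-\beta})$ neurons fired. By (G1) and (G2), the total range in this period is below $N/2$ and no neuron fired twice.

Fix $y\in(1,\alpha)$. For a constant $t_2$ depending on $y$, every spike after $t'=t-t_1+t_2$ then has strength at least $y$. If the total range in $(t',t]$ lies in $[j,j+1)$, there are at most $(j+1)/y$ such spikes.

Now use positions without the common shift. Let $B(a,j)$ count the neurons with a target above $a$ at time $t'$ and at most $a+j-1$ at time $t$. Rounding the shift at $t'$ upwards shows that $B(a,j)\le(j+1)/y$ for some integers $0\le a<N$ and $0\le j\le N/2$. Each $B(a,j)$ is binomial with mean at least $j-2+\lambda(t-t')$. For $s>0$,

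$$\mathbb P\Big(B(a,j)\le\frac{j+1}y\Big)\le\exp\Big(\frac{s(j+1)}y-(1-e^{-s})\big(j-2+\lambda(t-t')\big)\Big).$$

If $s<y\pi(y)$, then $1-e^{-s}>s/y$. Summing over $a$ and $j$ gives

$$C N^{\,1-(1-e^{-s})(1-2\beta)\lambda\nu}.$$

By (3), the exponent is negative for $y$ close to $\alpha$, $s$ close to $y\pi(y)$ and $\beta$ small. ∎

**Lemma 2.** *At a good time, if two targets satisfy $x'\ge x+\omega^4$, then the weight of $x'$ is at most the weight of $x$ plus $1/N$.*

*Proof.* A spike maps the deficit $d=\alpha-W$ to $u\alpha+(1-u)d$. Let $t_j$ be the firing time of the $j$-th predecessor of $x$ among its neuron's targets, with $t_j=t$ if that predecessor has not fired. Then

$$\alpha-\operatorname{weight}(x)=u\alpha\sum_{j\ge1:\ t_j>t-\omega^2}(1-u)^{j-1}e^{-(t-t_j)/\nu}+O(e^{-\omega^2/\nu}).$$

By (G1), corresponding predecessors of $x$ and $x'$ keep their order during $(t-\omega^2,t]$. Each time $t_j$ in the sum is thus no later than the corresponding time for $x'$. Compare the two sums term by term. ∎

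*Where bursts stop.* For a burst of range $z$, put $\zeta=\min(z,N^\beta)$. Let $V$ be the sum of $(1-u)^j(\alpha-W_i)$ over the targets that fire. Then $V/\nu$ is the rate at which recovery increases their total weight. At good times,

$$V\ge c\zeta. \tag{10}$$

For $z\ge N$ this follows from (G4). For $z<N$, (G2) shows that $(1+o(1))z$ neurons fire, and their strengths sum to at most $z$. Hence $V\ge(\alpha-1-o(1))z$.

Call the burst *tame* if the interval $(z-\varepsilon^2\zeta,z+\varepsilon^2\zeta]$ has two properties:

(a) It contains no multiple of $N$, and the weights of its targets differ by at most $\varepsilon$.

(b) These weights are at most $1-\delta$.

**Lemma 3.** *The expected number of bursts in $[0,T]$ that have range at least $N^{\beta/2}$ and are not tame is a negligible multiple of $T$.*

*Proof.* This expectation is the expected time integral of the number of neurons at which an input would cause such a burst. By Lemma 1, it suffices to consider a stretch of good times of length at most 1 without avalanches. We show that the times at which such a neuron exists have measure $O(\omega\delta)$.

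Let the stretch begin at $t_0$. Let $\tilde S_t(x)$ be the weight at time $t$ of the targets that were at positions $\le x$ at time $t_0$. It increases with $t$. By (G1) and (G2), it differs by $O(\omega^3)$ from the function $S$ of any avalanche that could start at $t$.

For (a), fix a power of two $Z$ with $Z\le\zeta<2Z$. Divide the possible ranges into cells of length $d=4\varepsilon^2Z$. Call a cell bad if it and its two neighbours contain a multiple of $N$, or contain weights at $t_0$ that differ by more than $\varepsilon$. By Lemma 2, the oscillations of the weight over every fourth such triple have a bounded sum. There are thus $O(1/\varepsilon)$ bad cells. Between consecutive multiples of $N$, differences of weights shrink with time, so (a) can fail only when $z$ lies in a bad cell.

Suppose $z$ lies in a given cell, and let $x_1$ be the right endpoint of the next cell. By (7) and (10),

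$$|\tilde S_t(x_1)-x_1|\le Cd,\qquad \partial_t\tilde S_t(x_1)\ge cZ.$$

These times have measure at most $Cd/Z$. All bad cells together contribute $O(\varepsilon)$.

For (b), let $Z$ be the largest power of two not exceeding $\min(z,N)/2$. If (b) fails, Lemma 2 shows that all targets below $z-2\varepsilon^2\zeta$ have weight at least $1-2\delta$. Since $S(z)=z$ and $z\le CZ$, (G2) gives

$$Z<S(Z)\le Z+C\delta Z.$$

At these times $\nu\,\partial_t\tilde S_t(Z)=\alpha\,\#(0,Z]-\tilde S_t(Z)\ge cZ$, with the count taken at $t_0$. They therefore have measure $O(\delta)$. Finally, sum over the $O(\omega)$ values of $Z$ in both cases. ∎

*Averaging over the time of a burst.* Neuron $i$ is *eligible* at a good time if an input to it would cause a tame burst of range at least $N^{\beta/2}$. For each $i$ we cover its eligible times by disjoint slots.

A slot opens at the first eligible time $t_0$ not yet covered. Let $z_0$ and $V$ belong to the burst that $i$ would cause at $t_0$. Let $m$ be the weight of the first target beyond $z_0$, rounded down to a multiple of $1/N$. The slot closes after time

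$$\tau=\nu\ell^3/V\le N^{-\beta/3}.$$

It closes earlier if an avalanche occurs or an input moves a target lying in $(z_0,z_0+2\ell^4]$. An avalanche started by $i$ in one of its slots is *selected*. Almost surely, every burst started by an eligible neuron is selected.

Consider a selected avalanche at time $t$. Inputs and recovery only increase $S$, so its range is at least $z_0$. Let $x_0$ be the last target not beyond $z_0$ at time $t_0$, and put

$$v(t)=z_0-x_0+V\big(1-e^{-(t-t_0)/\nu}\big). \tag{11}$$

The targets in $(z_0,z_0+\ell^4]$ have not moved, and their weights are within $2\varepsilon$ of $m$. Therefore

$$S(x)=x_0+v(t)+m\,\#(x_0,x]+O(\ell^{-4}),\qquad z_0\le x\le z_0+\ell^4. \tag{12}$$

Compare this with (9) for the configuration at $t_0$. The two rules stop in the same gap between targets unless $v(t)$ is within $O(\ell^{-4})$ of one of $O(\ell^4)$ values. This exceptional set has bounded measure. Outside it, the burst leaves the targets $\xi(v(t))$ next to the threshold, up to a shift $O(\ell^{-4})$.

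Couple the following cycle to the local cycle of $(\xi(v(t)),m)$ by using the same inputs. Call the network's cycle *regular* if $v(t)$ is not exceptional, the local cycle is regular, and no neuron receives more than $\omega^3$ inputs in $[t_0,t_0+2H]$.

In that case, positions in the two cycles differ by $O(\ell^{-4}+\varepsilon\omega\ell)=o(\ell^{-2})$. No other target reaches threshold before the local cycle stops. The cycles thus have the same small avalanches and end at the same input. Give irregular network cycles the score zero.

**Lemma 4.** *Let $g(t)\in\{0,1\}$ be predictable and change at most once between consecutive avalanches. For each score,*

$$\mathbb E\sum_{\text{selected bursts at }t\le T}g(t)\big(\text{score of the following cycle}-\bar F(m)\big)$$

*is a negligible multiple of $T$, uniformly in $g$ and the score.*

*Proof.* At most $2\omega^2$ slots are open at once, and each has length at most $N^{-\beta/3}$. Replacing $g$ by its value at the start of each slot therefore causes a negligible error.

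Condition on the history when a slot opens. By (G2), it closes early with probability $O(\ell^4\tau)$. Inputs reach $i$ at rate 1. Up to a negligible multiple of $\tau$, the slot contributes

$$g\int_{t_0}^{t_0+\tau}\big(F(\xi(v(t)),m)-\bar F(m)\big)\,dt.$$

By (11), $dv/dt=(1+O(\tau))\ell^3/\tau$. The interval traversed by $v$ differs from $[0,\ell^3]$ by a set of measure $O(\omega^2)$. Thus (G3) makes the integral a negligible multiple of $\tau$.

The slot contains a selected burst with conditional probability at least $\tau/2$. The expected sum of $\tau$ over all slots is consequently $O(\omega^2T)$, which proves the lemma. ∎

It remains to show that almost every burst is selected.

**Lemma 5.** *Suppose a selected burst of range $z$ is followed by a regular cycle, and (G2) holds throughout. The next range $z'$ satisfies*

$$z'\ge\tfrac14\varepsilon^2\min(z,N^\beta).$$

*Moreover, $z'>N$ if the cycle is long, or if $u=1$ and $z\ge N$.*

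*Proof.* The next burst has at least $\ell$ spikes, so $z'\ge\ell/2$. At most $\omega\ell$ neurons fired earlier in the cycle, and their next targets lie beyond $N/2$.

Suppose all other targets in $(0,X]$, where $X\le N$, have weight at least $1+\delta/2$. For $\ell/2\le x\le X$,

$$S(x)\ge(1+\delta/2)\big(x-2\omega\sqrt x-\omega\ell\,\mathbf 1_{x>N/2}\big)>x.$$

Hence $z'>X$.

By tameness at the opening of the slot, the supposition holds for $X=\frac14\varepsilon^2\min(z,N^\beta)$. These targets began the cycle with weights within $2\varepsilon$ of $m$, and the local weight has reached $1+\delta$. After a long cycle it holds for $X=N$, by the definition of $t_*$. It also holds for $X=N$ if $u=1$ and $z\ge N$, since all strengths then began the cycle at zero. ∎

*Proof of Theorem 1.* An ideal cycle is long with probability at least $p_0=e^{-\lambda t_*}$. Let $a_j$ be the expected number of runs of $j$ consecutive bursts in $[0,T]$, all selected and all followed by cycles that are not long.

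Apply Lemma 4 to the indicator of a long cycle. Take $g(t)=1$ when a burst at $t$ would immediately follow such a run of length $j$. This gives

$$a_{j+1}\le(1-p_0/2)\,a_j+\text{a negligible multiple of }T.$$

Since $a_1=O(\omega^2T)$, the ratio $a_H/T$ is negligible.

Call a unit interval *spoiled* if it contains any of the following:

- a time that is not good, or more than $\omega^3$ avalanches;
- a burst counted in Lemma 3;
- a selected burst followed by an irregular cycle;
- the last burst of a run counted by $a_H$.

The expected fraction of spoiled intervals is negligible, by Lemmas 1 and 3, Lemma 4 with the constant score, and the bound on $a_H$. This remains true after adding all intervals within distance $\omega^3$ of a spoiled interval or of $0$ or $T$.

Let $t$ lie outside this enlarged set, and apply (G4) at time $t-\omega^3/2$. Deficits older than $\omega^2$ contribute less than 1, and each spike adds at most $\alpha$. The preceding $\omega^2$ time units therefore contain at least $N^\beta/(2\alpha)$ spikes, in $O(\omega^5)$ avalanches. One of these has range at least $N^\beta\omega^{-6}$, and it is selected.

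By induction with Lemma 5, the next $H$ bursts are also selected, because

$$(\varepsilon^2/4)^H N^\beta\omega^{-6}=N^{\beta-o(1)}\ge N^{\beta/2}.$$

One of the intervening cycles is long, and so it ends with a burst of range greater than $N$. We can start the argument again from that burst. Each repetition takes time at most $H^2$. Hence $t$ lies in a regular cycle following a selected burst.

It follows that summing scores over selected bursts accounts for all time and all avalanches, up to negligible multiples of $T$ in expectation. Let $M_N(B)$ be $1/T$ times the expected number of selected bursts in $[0,T]$ with $m\in B$. Lemma 4 and (8) give

$$\int D\,dM_N\to1,\qquad \frac{\mathbb E\,\#\{\text{avalanches}\}}T\to\lambda,\qquad \frac{\mathbb E\,\#\{\text{size }k\}}T-\int A_k\,dM_N\to0.$$

The function $D$ is continuous and positive on $[0,1]$. Along a subsequence, $M_N$ therefore converges weakly to $\rho\mu$, where $\mu$ is a probability measure and $1/D(0)\le\rho\le1/D(1)$. Fubini's theorem gives (4). By Lemmas 4 and 5, avalanches involving all neurons have limiting lower frequency at least $\rho p_0/\lambda$.

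To obtain the tail, note that

$$k^2b_y(k)=\frac{k^ky^{k-1}e^{-ky}}{(k-1)!}$$

is the density of the mean of $k$ independent unit exponential variables. This mean concentrates at 1, with asymptotically half of its mass on each side. The function $f$ is bounded, since $Q(y)\asymp(\alpha-y)^{\lambda\nu\pi(\alpha)}$ near $\alpha$. Therefore

$$k^2p(k)\to\tfrac12\big(f(1-)+f(1+)\big),$$

which is the first formula in (5). The second follows from $\pi f=-(\rho/\lambda)Q'$ on $(1,\alpha)$. ∎

*Proof of Theorem 2.* For every $t$ outside the enlarged set, the preceding argument found an earlier burst of range greater than $N$, followed by regular cycles up to $t$. When $u=1$, Lemma 5 shows that all subsequent bursts in this stretch also have range greater than $N$. They leave all strengths at zero, so $m\le2\varepsilon$. Thus every limit $\mu$ is the point mass at 0.

As $\lambda\to\infty$, $Q$ decreases to the indicator of $[0,1]$, and dominated convergence gives $p_*$. Its tail follows from the same formula for $k^2b_y(k)$. ∎

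*Proof of Theorem 3.* Now $\lambda=N^{1-w}$. Put $\Lambda=N^\kappa$ and redefine $\ell=\lceil\lambda\Lambda^3\rceil$. The choice of $\kappa$ gives

$$\lambda^{1/2}\ge\Lambda^{10},\qquad N\lambda^{-3/2}\ge\Lambda^{10}. \tag{13}$$

Concatenate independent ideal cycles, the first starting from the given strength and all others from 0. Each later cycle lasts at least $t_c=\nu\log\frac\alpha{\alpha-1}$, so $C\Lambda$ cycles cover $[0,T]$.

Let $1+\sigma$ be the final weight of a cycle. Since $\pi(1+s)\asymp s$ for small $s$,

$$\mathbb P(\sigma<s)\le C\lambda s^2,\qquad \mathbb P(\sigma>s)\le e^{-c\lambda s^2}.$$

By (8) and $\int_0^\infty b_y(k)\,dy=k^{-2}$, the expected sum of $\min(\text{size},\ell)$ over the finite avalanches of a cycle is $O(\lambda\omega)$. With probability tending to one, all $C\Lambda$ cycles therefore satisfy

$$\lambda^{-1/2}\Lambda^{-1}\le\sigma\le\lambda^{-1/2}\Lambda,\qquad \text{total size of finite avalanches}<\ell. \tag{14}$$

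We may assume that (G2) holds throughout, since its proof does not depend on $\lambda$. We may also assume that no neuron receives more than $\Lambda^2$ inputs.

Suppose a network cycle starts with equal strengths and agrees with an ideal cycle satisfying (14) until its last avalanche has $\ell$ spikes. By (13) and (14),

$$\sigma^2\ell\ge\Lambda,\qquad N\sigma\ge\lambda\Lambda^9,\qquad N\sigma\gg\omega\sqrt N.$$

The inequality in the proof of Lemma 5, with $\sigma$ in place of $\delta/2$, then shows that every neuron fires. All strengths return to zero. As $u=1$, the range is exactly $\sum_iW_i$, evaluated before the burst. This sum is determined by the times and sizes of the avalanches in the cycle.

The total displacement during the cycle is $N+N\sigma+O(\ell)$. In coordinates without the common shift, the threshold thus advances around the circle by between $\lambda\Lambda^9/2$ and $2N\Lambda^{-9}$ per cycle. Over all $C\Lambda$ cycles it advances by $o(N)$.

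Until the burst has $\ell$ spikes, a cycle involves only neurons whose initial positions lie in an arc of length $C\ell$ beginning at the threshold. These arcs are disjoint for different cycles. Each arc, and the time at which its cycle starts, is determined by the neurons in the earlier arcs and their inputs.

Reveal the arcs successively. Their contents, placed end to end, have the same law as the contents of one fixed arc of length $C\Lambda\ell$. The total variation distance between $\operatorname{Bin}(N,r)$ and $\operatorname{Poisson}(Nr)$ is at most $r$ [15]. With error $O(\Lambda\ell/N)=o(1)$, we may therefore replace these contents by independent Poisson processes. By induction on the cycles, the network and the ideal process can be coupled to have the same avalanche times and finite sizes with probability tending to one. Infinite ideal avalanches correspond to avalanches involving all neurons.

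Each ideal cycle after the first lasts $t_c+o(1)$. Up to time $t_c$, its number of avalanches of size $k$ is Poisson with mean $\lambda t_c\,p_*(k)$, and its total number is Poisson with mean $\lambda t_c$. The rest of the cycle contains $o(\lambda)$ avalanches in expectation. Since $T\to\infty$, the law of large numbers completes the proof. ∎
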